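# Multiple imputation of missing covariates in covariate-adaptive randomized experiments: Rubin's rules and efficiency under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation is a standard way to handle missing baseline covariates in clinical trials. Its usual justification requires a correct imputation model and data missing at random, so model-free analyses recommend the missing indicator method instead. We show that both requirements can be dropped under covariate-adaptive randomization when treatment does not affect missingness and shifts the outcome distribution by a constant, possibly zero. Our main theorem concerns outcomes with a smooth density, and Bayesian imputation models with normal errors, a treatment-free covariate model, bounded missing information, and metric entropy at most $n^{1-\nu}$ for some $\nu>0$. Under moment and leverage conditions, Rubin's interval with infinitely many imputations has at least nominal asymptotic coverage. If the outcome model contains the regressors of the missing indicator method, the interval is also asymptotically no longer than that method's, and it can be strictly shorter. The theorem assumes no convergence of the imputation model, and covers normal models with $n^{1/2-\nu}$ covariates. We also prove that Rubin's variance is consistent for ordinary multivariate normal imputation followed by least squares, given fixed dimension, complete cases, and a unique pseudo-true parameter. Under equal allocation, this second result extends to heterogeneous effects whose mean does not depend on the missing pattern.

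## 1 Introduction

Randomization allows a working model to be used without being believed. Most clinical trials use covariate-adaptive randomization, such as stratified blocks or minimization (Pocock and Simon, 1975), and then adjust for further covariates by regression. Suitable adjusted estimators remain valid when the regression is misspecified (Lin, 2013; Bugni, Canay and Shaikh, 2018). Under equal allocation, so does the ordinary least squares (OLS) standard error (Wang, Ogburn and Rosenblum, 2019; Ma, Tu and Liu, 2022).

When covariates are missing, comparable guarantees are known for methods that fill in the gaps without looking at a unit's outcome (Chang et al., 2023; Song, Hughes and Ye, 2024; Zhao and Ding, 2024). Fu, Ma and Liu (2025) analyzed eighteen such estimators under covariate-adaptive randomization. They found the missing indicator method (MIM) to be at least as efficient as single imputation and complete covariate analysis (CCOV), whatever the missingness mechanism.

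Multiple imputation (Rubin, 1987) lies outside this theory. Fu, Ma and Liu set it aside because it relies on modeling assumptions, and Zhao and Ding left the theory of sophisticated imputation open. There are good reasons for caution. The imputations use the outcome, so they are no longer baseline variables. Rubin's variance estimator is generally inconsistent under misspecification (Meng, 1994; Robins and Wang, 2000), as is a posterior variance (Kleijn and van der Vaart, 2012). The evidence for trials consists mainly of calculations under a normal model (White and Thompson, 2005) and simulations (Sullivan et al., 2018; Kamat and Reiter, 2021). The closest theory that we know, due to Wang and Du (2021), treats a misspecified normal likelihood for repeated outcomes. It assumes missingness completely at random (MCAR) and uses a sandwich variance.

This paper shows that randomization also protects multiple imputation, with its own variance formula, when the covariates are missing not at random.

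- Theorem 1 treats a constant treatment effect, a smooth outcome density, and the imputation models of Section 3.1. Rubin's interval is asymptotically valid, and is no longer than the interval from linear adjustment for the fully observed regressors in the model. With suitable regressors, it matches or improves on all eighteen estimators above. The model may be nonparametric, need not be identified, and may have $n^{1-\nu}$ effective parameters. Existing semiparametric Bernstein–von Mises theorems typically need a correct model and conditions on posterior contraction (Castillo and Rousseau, 2015).
- Theorem 2 treats ordinary multivariate normal imputation in fixed dimension, with complete cases and a unique pseudo-true parameter. It allows discrete outcomes. Under equal allocation, it also allows heterogeneous effects whose mean is the same in every missing pattern.

The explanation is that the unknown error variance solves a heat equation. Fitting that variance therefore forces the model-based information to be at least the randomization variance of the score, and equal to it away from a boundary. Fitting the scale of the outcome gives the efficiency bound. The main technical step shows that the posterior is nearly normal in the treatment effect, although the nuisance parameters need not converge. The proofs borrow integration by parts from Stein (1981), the link between posterior variance and overfitting from Watanabe (2010), and the use of expected free energies from spin glass theory (Talagrand, 2011).

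Section 2 gives the framework and Section 3 the imputation models. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. The Supplementary Material contains the proofs.

## 2 Framework and notation

Unit $i=1,\ldots,n$ has potential outcomes $Y_i(1),Y_i(0)$, covariates $X_i\in\mathbb R^p$, missing indicators $M_i\in\{0,1\}^p$, and stratum $B_i\in\{1,\ldots,K\}$. We observe its assignment $A_i\in\{0,1\}$, its outcome $Y_i=Y_i(A_i)$, and its baseline data $O_i=(B_i,M_i,X_{i,\mathrm{obs}})$. The target is $\tau=E\{Y_i(1)-Y_i(0)\}$.

Stratum $[k]$ contains $n_{[k]}$ units, of which $n_{[k]1}$ are treated and $n_{[k]0}$ are controls. The number $K$, the probabilities $p_{[k]}=P(B_i=k)>0$, and the target allocation $\pi\in(0,1)$ are fixed.

**Assumption 1.** The vectors $W_i=(Y_i(1),Y_i(0),X_i,B_i,M_i)$ are i.i.d. with finite second moments, and $M_i$ is not affected by treatment.

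**Assumption 2.** Given $(B_1,\ldots,B_n)$, the assignments are independent of $(W_1,\ldots,W_n)$. Moreover, $n_{[k]1}-\pi n_{[k]}=O_p(\sqrt n)$ for each $k$.

**Assumption 3.** Given $O_i$, the variables $Y_i(1)-\tau$ and $Y_i(0)$ have the same distribution.

Assumptions 1–2 follow Fu, Ma and Liu (2025). They allow $M_i$ to depend on the missing values and on the potential outcomes. Assumption 3 is an additional restriction. It includes the hypothesis of no treatment effect, so our coverage results imply type I error control under that hypothesis.

**Notation.** Let $\tilde A_i=A_i-n_{[k]1}/n_{[k]}$ for $i\in[k]$, and let $|\cdot|$ be the Euclidean norm. MCAR means that $M_i$ is independent of the rest of $W_i$. The vector $U_{\mathrm{ccov}}$ lists the covariates that are never missing. The vector $U_{\mathrm{mim}}$ lists the zero-imputed covariates and the missing indicators, with redundant entries removed.

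For an independent $A^\circ\sim\mathrm{Bernoulli}(\pi)$, put $Y^\circ=Y(A^\circ)-\tau(A^\circ-\pi)$. Let $v(T)$ be the mean squared residual from the population regression of $Y^\circ$ on the stratum indicators and $T$. Under Assumption 3, or when $\pi=1/2$, the stratum-common asymptotic variances of Fu, Ma and Liu reduce to
$$\sigma^2_\dagger=\frac{v(U_\dagger)}{\pi(1-\pi)},\qquad \dagger\in\{\mathrm{ccov},\mathrm{mim}\}.$$
Write $v_m$ for $v(T)$ when $T$ lists the covariates observed in pattern $m$. Within a pattern, MIM is a linear adjustment for those covariates. Hence, under MCAR,
$$\sigma^2_{\mathrm{har}}:=\frac{1}{\pi(1-\pi)E(1/v_M)}\le\frac{E(v_M)}{\pi(1-\pi)}\le\sigma^2_{\mathrm{mim}}.\tag{1}$$
The middle term corresponds to fitting a separate regression in each pattern. The first inequality is strict unless $v_M$ is constant.

## 3 Imputation models

Let $\hat\tau_c$ and $\hat V_c$ be a point estimate and a variance estimate computed from a completed data set. We study Rubin's rules with infinitely many imputations:
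$$\hat\tau=E(\hat\tau_c\mid\text{data}),\qquad \hat V=E(\hat V_c\mid\text{data})+\operatorname{var}(\hat\tau_c\mid\text{data}).$$
The expectations are over the posterior distribution of the missing values. None of the models below is assumed to be correct.

### 3.1 General models

The covariate model has a parameter $\omega$, possibly infinite-dimensional. Given $\omega$ and the baseline data, the missing parts of the $X_i$ are independent with laws $P_\omega(\cdot\mid O_i)$. Let $\Lambda$ be the posterior of $\omega$ given the baseline data alone. More generally, $\Lambda$ may be any probability measure that depends only on the unordered baseline data.

Let $U_i\in\mathbb R^q$ be a function of $O_i$ that includes the stratum indicators, and let $U$ be the matrix with rows $U_i^\top$. The outcome model is
$$Y_i=\theta A_i+\gamma^\top U_i+\sigma(\lambda g_i+\epsilon_i),\qquad g_i=g_\omega(X_i,O_i),\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}N(0,1).\tag{2}$$
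The priors are flat for $\theta$, $\gamma$ and $\log\sigma$, and uniform on $(0,1)$ for $\lambda$, all independently of $\omega$.

Imputations are drawn from the full posterior, so they use both outcomes and assignments. We take $\hat\tau_c$ and $\hat V_c$ to be the completed-data posterior mean and variance of $\theta$. Then $\hat\tau$ and $\hat V$ are its observed-data posterior mean and variance. Placing missing indicators beside multiply imputed covariates was studied by simulation in Sperrin and Martin (2020).

With $\phi$ the standard normal density, define
$$h_i(u)=\log E_\omega\{\phi(u-\lambda g_i)\mid O_i\},\qquad b_i^2=E_\omega(g_i^2\mid O_i).$$
In this subsection and in Theorem 1, the dimension $p$, the law of $W_i$ and the model may all vary with $n$.

**Assumption 4.** Given $O_i$, the variable $Y_i(0)$ has an absolutely continuous density $f_i$. The fourth moment of $Y_i(0)$, and each moment of the score $-(f_i'/f_i)(Y_i(0))$, are bounded uniformly in $n$.

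**Assumption 5.** There are constants $c,C>0$, $0<\nu\le1/2$ and a sequence $\varepsilon_n\to0$ such that, with probability tending to one, the following hold for every $\omega$ in the support of $\Lambda$ and every $\lambda\in(0,1)$.

(i) $h_i''(u)\le-c$ for all $i$ and $u$.

(ii) $\sum_ib_i^2\le Cn$ and $\max_ib_i^2\le\varepsilon_nn$.

(iii) A set of at most $\exp(n^{1-\nu})$ such pairs, determined by the baseline data alone, contains a pair whose functions $\bar h_i$ satisfy, for all $i$ and $u$,
$$|h_i'(u)-\bar h_i'(u)|+|h_i''(u)-\bar h_i''(u)|\le n^{-\nu}(1+|u|).$$

(iv) $U$ has rank $q\le n^{1-\nu}$ and maximum leverage at most $\varepsilon_n$.

Assumption 4 holds if $Y_i(0)$ is any variable with bounded fourth moment plus a fixed normal or logistic error that is independent of that variable and of $O_i$.

Assumption 5 concerns only the working model and the baseline data. The quantity $1+h_i''$ is the working conditional variance of $\lambda g_i$ given the outcome. Thus (i) keeps each unit's fraction of missing information away from one. Condition (ii) can be imposed by restricting the support of $\Lambda$.

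**Proposition 1.** Conditions (i) and (iii) hold for large $n$ in each of the following cases.

(a) The covariate model is $N(\mu_k,\Sigma)$ in stratum $k$, with missingness ignored, and $g_i=\beta^\top X_i$. Here $p\le n^{1/2-\nu}$ and $\beta^\top\Sigma\beta\le C$, and $|\mu_k|$, $|\beta|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and the observed $|X_{ij}|$ are at most $n$.

(b) $|g_\omega|\le1-c$, and the pairs formed by $g_\omega$ and the log density of $P_\omega$ are covered by $\exp(n^{1-2\nu})$ sup-norm balls of radius $n^{-2\nu}$.

Case (a) needs no complete cases and allows every unit to have a different pattern. Case (b) allows categorical covariates. For small $\nu$, it also allows Hölder balls of any positive smoothness on a cube of fixed dimension.

### 3.2 Multivariate normal imputation

The usual procedure (Schafer, 1997) ignores the missingness mechanism and fits
$$Z_i=(X_i^\top,Y_i)^\top\sim N(\mu_{B_i}+\tilde A_i\delta,\Psi).$$
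The priors are flat for $\mu_k$ and $\delta$, and proportional to $(\det\Psi)^{-(p+2)/2}$ for $\Psi$. Let $e$ be the last coordinate vector. The *default* version leaves $\delta$ free. The *restricted* version sets $\delta=\theta e$, so that treatment does not shift the covariates. In both, $\hat\tau_c$ and $\hat V_c$ are the OLS coefficient of $A_i$ and its OLS variance in Fisher's regression of $Y_i$ on $A_i$, the stratum indicators and the completed $X_i$.

Let $\Psi_m$ be the block of $\Psi$ observed in pattern $m$, and let $\Omega_m$ be $\Psi_m^{-1}$ padded with zeros. With $Z^\circ=(X^\top,Y^\circ)^\top$, define
$$Q(\mu,\Psi)=-\tfrac12E\{\log\det\Psi_M+(Z^\circ-\mu_B)^\top\Omega_M(Z^\circ-\mu_B)\}.$$

**Assumption 6.** The dimension $p$ and the law of $W_i$ are fixed. In each stratum, complete cases have positive probability, and $(X,Y(0))$ has a nonsingular covariance among them. The function $Q$ has a unique maximizer.

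Given the other conditions, uniqueness is automatic under MCAR. It is also automatic for monotone patterns under any mechanism, because $Q$ then splits into separate least squares problems (Anderson, 1957).

## 4 Inference by Rubin's rules

### 4.1 Validity and efficiency for general models

Let $\hat V_U$ be the OLS variance estimate for the coefficient of $A_i$ in the regression of $Y_i$ on $(A_i,U_i)$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile.

**Theorem 1.** Suppose that Assumptions 1–5 hold, and impute under the model of Section 3.1.

(i) The posterior law of $(\theta-\hat\tau)/\hat V^{1/2}$ converges to $N(0,1)$ in total variation, in probability. For every $\alpha\in(0,1)$,
$$\liminf_{n\to\infty}P\big(|\hat\tau-\tau|\le z_{\alpha/2}\hat V^{1/2}\big)\ge1-\alpha.$$

(ii) $\hat V\le\{1+o_p(1)\}\hat V_U$.

(iii) If the posterior probability of $\lambda>1-\varepsilon$ tends to zero in probability for some $\varepsilon>0$, then $(\hat\tau-\tau)/\hat V^{1/2}\xrightarrow{d}N(0,1)$.

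Under these assumptions, a wrong imputation model costs neither coverage nor precision relative to linear adjustment for $U_i$. Suppose that $p$ and the law of $W_i$ are fixed. If $U_i$ consists of the stratum indicators and $U_{i,\mathrm{mim}}$, then $n\hat V_U\to\sigma^2_{\mathrm{mim}}$ in probability. If their interactions are added, the limit is the stratum-specific MIM variance, which is the smallest variance obtained by Fu, Ma and Liu (2025).

The next result shows that the inequality in (ii) can be strict.

**Proposition 2.** In Theorem 1, let $p$ and the law of $W_i$ be fixed, assume MCAR, and let $U_i$ consist of the stratum indicators and $U_{i,\mathrm{mim}}$. Let $\beta_*$ and $\sigma_*^2>0$ be the slope and the residual variance in the population regression of $Y(0)$ on the strata and $X$. Use the model of Proposition 1(a), with $\Lambda$ the baseline posterior under a fixed prior supported on a compact set of parameters with nonsingular $\Sigma$. Suppose that this support contains a point at which $(\mu_k,\Sigma)$ are the true stratum means and pooled covariance, and $\lambda\beta=\beta_*/\sigma_*$ for some $\lambda\in(0,1)$. Then $n\hat V\xrightarrow{P}\sigma^2_{\mathrm{har}}$.

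By (1), multiple imputation then improves even on a separate regression in every pattern, unless $v_M$ is constant. It does so by giving more weight to units with smaller residual variance. White and Thompson (2005) described this source of precision for a single baseline variable.

### 4.2 Multivariate normal imputation and heterogeneous effects

Let $H=E(\Omega_M)$ and $w=(-\Psi_{YX}\Psi_{XX}^{-1},1)^\top$, both evaluated at the maximizer of $Q$. Define
$$\sigma^2_{\mathrm{res}}=\frac1{\pi(1-\pi)\,e^\top He},\qquad \sigma^2_{\mathrm{def}}=\frac{w^\top H^{-1}w}{\pi(1-\pi)}.$$

**Theorem 2.** Suppose that Assumptions 1, 2 and 6 hold. Suppose also that either (a) Assumption 3 holds, or (b) $\pi=1/2$ and $E\{Y(1)-Y(0)\mid M\}=\tau$.

(i) For the restricted version, $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma^2_{\mathrm{res}})$ and $n\hat V\xrightarrow{P}\sigma^2_{\mathrm{res}}$. The same holds for the default version with $\sigma^2_{\mathrm{def}}$.

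(ii) $\sigma^2_{\mathrm{res}}\le\min(\sigma^2_{\mathrm{def}},\sigma^2_{\mathrm{ccov}})$.

(iii) Under MCAR, $\sigma^2_{\mathrm{res}}=\sigma^2_{\mathrm{har}}\le\sigma^2_{\mathrm{mim}}$, with strict inequality if $v_M$ is not constant.

Part (i) needs neither normality nor missingness at random. Under equal allocation, MCAR implies condition (b), so the whole theorem then holds with arbitrary effect heterogeneity.

**Remark 1.** Without (a) or (b), the limiting likelihood (10) of the restricted version is maximized at an average of the pattern-specific effects, with weights proportional to $P(M=m)\,e^\top\Omega_me$. This average need not equal $\tau$.

## 5 Numerical illustration

Take one stratum and one covariate, observed completely at random with probability $\rho$. Let $r$ be its correlation with $Y^\circ$. After standardizing, $H=\rho\Psi^{-1}+(1-\rho)ee^\top$. Under the conditions of Theorem 2, the asymptotic variances relative to no adjustment are
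$$\text{MIM: }1-\rho r^2,\qquad \text{restricted: }\Big(\frac{\rho}{1-r^2}+1-\rho\Big)^{-1},\qquad \text{default: }(1-r^2)^2+\frac{r^2(1-r^2)}{\rho}.$$

| $r^2$ | $\rho$ | MIM | Restricted | Default |
|---|---|---|---|---|
| 0.5 | 0.80 | 0.600 | 0.556 | 0.563 |
| 0.8 | 0.80 | 0.360 | 0.238 | 0.240 |
| 0.8 | 0.50 | 0.600 | 0.333 | 0.360 |
| 0.5 | 0.25 | 0.875 | 0.800 | 1.250 |

These entries come from the formulas, not from simulation. When a strong predictor is missing for one fifth of the units, imputation lowers the MIM variance by about one third. The last row shows that the default version can be less precise than no adjustment, which Theorem 2(ii) rules out for the restricted version.

## 6 Discussions

Within the classes studied here, the validity of multiple imputation does not rest on a correct covariate model or on missingness at random. It rests on a restriction on effect modification. For testing the hypothesis of no effect, or for estimating a constant shift, the results support imputing with the outcome, leaving treatment out of the covariate model, and including the MIM regressors in the outcome model. When the average effect may differ between missing patterns, the estimators of Fu, Ma and Liu (2025) remain the appropriate ones.

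Several questions remain. Theorem 1 does not cover heterogeneous effects, or models in which an imputed discrete covariate makes the working outcome density multimodal. Neither theorem covers incompatible chained equations, predictive mean matching, or a fixed number of imputations.

## References

Anderson TW (1957). *J Am Stat Assoc* 52:200–203.

Bugni FA, Canay IA, Shaikh AM (2018). *J Am Stat Assoc* 113:1784–1796.

Castillo I, Rousseau J (2015). *Ann Stat* 43:2353–2383.

Chang CR, Song Y, Li F, Wang R (2023). *Stat Med*; arXiv:2207.07890.

Diaconis P, Shahshahani M (1987). *SIAM J Math Anal* 18:208–218.

Fu W, Ma Y, Liu H (2025). Regression adjustment in covariate-adaptive randomized experiments with missing covariates. arXiv preprint.

Hájek J (1960). *Publ Math Inst Hung Acad Sci* 5:361–374.

Joag-Dev K, Proschan F (1983). *Ann Stat* 11:286–295.

Kamat G, Reiter JP (2021). *J Stat Comput Simul*; arXiv:1908.01333.

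Kleijn BJK, van der Vaart AW (2012). *Electron J Stat* 6:354–381.

Lin W (2013). *Ann Appl Stat* 7:295–318.

Ma W, Tu F, Liu H (2022). *Stat Med* 41:5645–5661.

Meng XL (1994). *Stat Sci* 9:538–558.

Pocock SJ, Simon R (1975). *Biometrics* 31:103–115.

Robins JM, Wang N (2000). *Biometrika* 87:113–124.

Rubin DB (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Schafer JL (1997). *Analysis of Incomplete Multivariate Data*. Chapman & Hall.

Song Y, Hughes JP, Ye T (2024). *Biometrics*; arXiv:2302.01269.

Sperrin M, Martin GP (2020). *BMC Med Res Methodol* 20:185.

Stein CM (1981). *Ann Stat* 9:1135–1151.

Sullivan TR, White IR, Salter AB, Ryan P, Lee KJ (2018). *Stat Methods Med Res* 27:2610–2626.

Talagrand M (2011). *Mean Field Models for Spin Glasses*. Springer.

Wang B, Du Y (2021). arXiv:2110.09645.

Wang B, Ogburn EL, Rosenblum M (2019). *Biometrics* 75:1391–1400.

Watanabe S (2010). *J Mach Learn Res* 11:3571–3594.

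White IR, Thompson SG (2005). *Stat Med* 24:993–1007.

Zhao A, Ding P (2024). *J Am Stat Assoc*; arXiv:2108.00152.

# Supplementary material

## A Proofs

### A.1 Useful lemmas

Assumptions 1–5 are in force in A.1 and A.2. Positive constants $c,C$ may change from line to line. We work on the event in Assumption 5, which depends only on the baseline data, and restrict expectations to it.

Put $y_i=Y_i-\tau A_i$ and $\Delta=\theta-\tau$. Given the strata and assignments, the pairs $(y_i,O_i)$ are independent, with laws that depend only on $B_i$. Our statistics are invariant under relabeling the units. Permuting the assignments at random within strata therefore leaves their joint law unchanged.

We may thus condition on the strata and treatment counts, and take $A$ to be uniform given these counts and independent of $(y,O)$. Write $E_A$ for the average over $A$ alone, and $A^{ij}$ for $A$ with entries $i,j$ exchanged. We use the following facts, valid for all vectors $x$ and functions $\Phi$:
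$$\operatorname{var}_A(x^\top\tilde A)\le|x|^2/2,\qquad E_A\exp(x^\top\tilde A)\le\exp(|x|^2/4),\tag{3}$$
$$\operatorname{var}_A\Phi(A)\le\sum_k\frac1{2n_{[k]}}\sum_{i<j\in[k]}E_A\{\Phi(A^{ij})-\Phi(A)\}^2.\tag{4}$$
For the exponential bound, separate the positive and negative parts of $x$ by Cauchy–Schwarz. Then apply negative association (Joag-Dev and Proschan, 1983) and Hoeffding's lemma. Inequality (4) is the Bernoulli–Laplace spectral gap (Diaconis and Shahshahani, 1987), tensorized over strata.

Let $s_i=-(f_i'/f_i)(y_i)$. If $\varphi$ is smooth and grows at most linearly, and $\varphi'$ grows at most quadratically, then
$$E\{\varphi'(y_i)\mid O_i\}=E\{s_i\varphi(y_i)\mid O_i\}.\tag{5}$$
Indeed, $f_i\varphi$ and its derivative are integrable, so the derivative integrates to zero.

Since $U$ contains the stratum indicators and $\gamma$ has a flat prior, we may replace $\Delta A$ by $\Delta\tilde A$ in the model. Let $\eta=(\omega,\lambda,\gamma,\sigma)$ and
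$$\ell_i(x)=h_i\{(x-\gamma^\top U_i)/\sigma\}-\log\sigma.$$
The likelihood is $L=\exp\sum_i\ell_i(y_i-\Delta\tilde A_i)$. The *blinded posterior* is the posterior of $\eta$ with $\Delta$ fixed at zero. It does not depend on $A$.

The function $h_i(u)+u^2/2$ is a cumulant generating function up to a constant, and its second derivative lies in $[0,1-c]$. Each of its tilted laws is therefore 1-sub-Gaussian and has a bounded third cumulant. Also, $h_i'(u)$ is the mean of $\lambda g_i-u$ after reweighting by $\phi(u-\lambda g_i)$, and this reweighting lowers the second moment. Hence
$$-1\le h_i''\le-c,\qquad |h_i'''|\le C,\qquad |h_i'(u)|\le|u|+b_i.\tag{6}$$

**Lemma 1.** Let $D=\max(1,|U\gamma|/\sqrt n,|\Delta|,\sigma,1/\sigma)$. There is a constant $R$ such that, for each fixed $r$ and with probability tending to one, the posterior mean of $D^r1\{D>R\}$ is at most $e^{-n}$. The same holds for the blinded posterior.

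*Proof.* Let $\xi=y-E(y\mid O)$. By (5), $E(s_i\xi_i)=1$, so $E\xi_i^2\ge c$. Chebyshev's inequality gives $|\xi|^2\ge cn$ and $|y|^2\le Cn$ with probability tending to one.

Let $P$ project onto the span of $\tilde A$, $E(y\mid O)$ and the columns of $U$. Then
$$E|P\xi|^2=E\sum_iP_{ii}\operatorname{var}(y_i\mid O_i)\le C\{(q+2)n\}^{1/2}=o(n).$$
So $y$ is at squared distance at least $cn$ from the span of $(\tilde A,U)$. By (3), the projection of $\tilde A$ onto the columns of $U$ has squared length $O_p(q)=o_p(n)$. These facts and $|y|^2\le Cn$ give, for all $\Delta$ and $\gamma$,
$$|y-\Delta\tilde A-U\gamma|^2\ge c\,(n+|U\gamma|^2+n\Delta^2).$$

Jensen's inequality, (6) and $h_i(0)\le0$ give
$$-1-u^2-b_i^2\le h_i(u)\le Cb_i^2-cu^2.$$
For $z\ge1$, we have $\log\sigma+cz^2/\sigma^2\ge\log\max(z,\sigma,1/\sigma)-C$. It follows that $L\le(C/D)^n$ everywhere, and that $L\ge e^{-Cn}$ on $\{D\le2\}$.

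Normalize the flat prior so that $\{|U\gamma|\le\sqrt n\}$ has volume one. The prior mass of $\{D\le z\}$ is then at most $Cz^{q+3}$, and that of $\{D\le2\}$ is at least $c$. Summing over dyadic shells and using $q=o(n)$ bounds the required posterior mean by $C^nR^{-n/2}$. Choose $R$ large. The argument with $\Delta=0$ is identical. ∎

By Lemma 1, we may restrict the prior to $|U\gamma|^2\le R^2n$ and $1/R\le\sigma\le R$. This changes by $o(1)$ the posterior mean of any quantity bounded by a polynomial in $n$ and $D$. On the restricted set, (6) gives, for $x\in\mathbb R^n$,
$$-C\le\ell_i''\le-c,\qquad|\ell_i'''|\le C,\qquad \sum_i\ell_i'(x_i)^2\le C(n+|x|^2).\tag{7}$$

Combine Assumption 5(iii) with $1/n$-nets for $U\gamma/\sqrt n$ and $\sigma$. This gives a net $\mathcal N$, determined by $O$, with $\log|\mathcal N|\le Cn^{1-\nu}\log n$. It approximates the vectors $(\ell_i'(x_i))_i$ and $(\ell_i''(x_i))_i$ within Euclidean distance $Cn^{-\nu}(n+|x|^2)^{1/2}$.

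Let $F(x)$ be the logarithm of the integral of $\exp\sum_i\ell_i(x_i)$ against the restricted prior. Write $\langle\cdot\rangle_x$ and $\operatorname{var}_x$ for the corresponding posterior mean and variance, with $\ell_i$ and its derivatives evaluated at $x_i$. Put
$$V_i(x)=\operatorname{var}_x(\ell_i'),\qquad a_n=n^{-\nu/3}.$$
Let $e_{ij}$ be the $i$th coordinate vector minus the $j$th.

**Lemma 2.** Fix $A$ and a vector $d$ with $\max_i|d_i|\le1$. The following hold uniformly in $A$ and $d$.

(i) $\sum_iEV_i(y+d)\le Cna_n$.

(ii) $EV_i(y+d+ze_{ij})\le4EV_i(y+d)+C/n$ for $i\ne j$ and $|z|\le2a_n$.

(iii) $\sum_iE\operatorname{var}_y(\ell_i'')=o(n)$.

*Proof.* (i) We have $\partial_i\langle\ell_i'\rangle_x=\langle\ell_i''\rangle_x+V_i(x)$. Applying (5) in each coordinate gives
$$\sum_iEV_i(y+d)=E\Big\langle\sum_i\xi_i(\eta)\Big\rangle_{y+d}\le E\sup_\eta\sum_i\xi_i(\eta),$$
where $\xi_i(\eta)=s_i\ell_i'(y_i+d_i)-\ell_i''(y_i+d_i)$. For fixed $\eta$ and given $O$, these variables are independent, and they have mean zero by (5). By (7),
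$$\sum_i\xi_i(\eta)^2\le C(1+\max_is_i^2)(n+|y|^2).$$
Passing to $\mathcal N$ costs at most $Cn^{1-\nu}$ in expectation. Symmetrization and the maximal inequality for Rademacher sums bound the expected maximum over $\mathcal N$ by
$$C\{n\log(2|\mathcal N|)\,E(1+\max_is_i^2)\}^{1/2}.$$
Assumption 4 gives $E\max_is_i^2=O(n^\varepsilon)$ for every $\varepsilon>0$. Both terms are therefore $O(n^{1-\nu/3})$.

(ii) Consider the event that $f_i(y_i)\le2f_i(y_i+z)$ and $f_j(y_j)\le2f_j(y_j-z)$. A change of variables bounds its contribution by $4EV_i(y+d)$. For any $r\ge2$,
$$P\{f_i(y_i)>2f_i(y_i+z)\}\le C_rE\int|f_i^{1/r}(x)-f_i^{1/r}(x+z)|^r\,dx\le C_r|z|^rE|s_i|^r,$$
and likewise for $j$. Since $V_i(x)\le C(n+x_i^2)$, Cauchy–Schwarz bounds the remaining contribution by $C_rna_n^{r/2}$. Take $r$ large.

(iii) Differentiation gives
$$\partial_i\operatorname{cov}_x(\ell_i',\ell_i'')=\operatorname{var}_x(\ell_i'')+\operatorname{cov}_x(\ell_i',\ell_i''')+\big\langle(\ell_i'-\langle\ell_i'\rangle_x)^2(\ell_i''-\langle\ell_i''\rangle_x)\big\rangle_x.$$
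By (5) and (7),
$$E\operatorname{var}_y(\ell_i'')\le CE\{(1+|s_i|)V_i(y)^{1/2}+V_i(y)\}.$$
Sum over $i$, and use Cauchy–Schwarz and (i). ∎

The posterior density of $\Delta$ is proportional to $\exp G(\Delta)$, where
$$G(\Delta)=F(y-\Delta\tilde A)-F(y).$$

**Lemma 3.** There are constants $c,C$ such that, for each $T\ge1$, with probability at least $1-C/T^2-o(1)$,
$$G(\Delta)\le-cn\Delta^2\quad\text{for all }|\Delta|\ge T/\sqrt n.$$

*Proof.* It suffices to bound the probability of failure on the event $|y|^2\le Cn$.

*Large $\Delta$.* By (7), for every $\eta$,
$$\sum_i\{\ell_i(y_i-\Delta\tilde A_i)-\ell_i(y_i)\}\le|\Delta|\Big|\sum_i\tilde A_i\ell_i'(y_i)\Big|-cn\Delta^2.$$
By (3) and a union bound over $\mathcal N$,
$$\sup_\eta\Big|\sum_i\tilde A_i\ell_i'(y_i)\Big|=O_p\big(n^{1-\nu/2}\sqrt{\log n}\big)=o_p(na_n).$$
This proves the claim for $|\Delta|\ge a_n$.

*The mean for $|\Delta|\le2a_n$.* Write $\partial_{ij}=\partial_i-\partial_j$ and $I_{ij}=A_i(1-A_j)$. Then
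$$G'(\Delta)=-\sum_k\frac1{n_{[k]}}\sum_{i,j\in[k]}I_{ij}\,\partial_{ij}F(y-\Delta\tilde A).$$
When $I_{ij}=1$, exchanging the two assignments adds $\Delta e_{ij}$ to the argument of $F$. Averaging each term with its exchanged version gives
$$E_AG'(\Delta)=\sum_k\frac1{2n_{[k]}}\sum_{i,j\in[k]}E_A\Big\{I_{ij}\int_0^\Delta\partial_{ij}^2F(y-\Delta\tilde A+ze_{ij})\,dz\Big\}.$$
Here
$$\partial_{ij}^2F=\langle\ell_i''+\ell_j''\rangle+\operatorname{var}(\ell_i'-\ell_j')\le-2c+2V_i+2V_j.$$
Integrating in $\Delta$ and applying Lemma 2(i)–(ii), we obtain a constant $c_1>0$ with
$$E_AG(\Delta)\le-c_1n\Delta^2+\Xi(\Delta),\qquad \Xi(\Delta)\ge0,\qquad E\,\Xi(\Delta)\le Ca_nn\Delta^2.$$

*The variance.* By Jensen's inequality and (7), exchanging assignments $i,j$ lowers $G(\Delta)$ by at most
$$|\Delta|\big(|\langle\ell_i'\rangle_{y-\Delta\tilde A}|+|\langle\ell_j'\rangle_{y-\Delta\tilde A}|\big)+C\Delta^2.$$
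The change has a symmetric distribution, so its mean square is twice that of its negative part. Now (4) and (7) give $\operatorname{var}_AG(\Delta)\le Cn\Delta^2$.

*Uniformity.* Fix a small $\varepsilon\in(0,1)$. Consider the $O(\log n)$ points $\pm T(1+\varepsilon)^j/\sqrt n$, $j\ge0$, that lie in $[-2a_n,2a_n]$. At each, Markov's and Chebyshev's inequalities show that $G(\Delta)\le-c_1n\Delta^2/2$, except with probability $Ca_n+C/(n\Delta^2)$. These probabilities sum to at most $o(1)+C/T^2$.

Finally, $G''\ge-Cn$ by (7). Between neighboring grid points, $G$ therefore exceeds the larger endpoint value by at most $Cn\varepsilon^2\Delta^2$. Choosing $\varepsilon$ small relative to $c_1$ completes the proof. ∎

### A.2 Proof of Theorem 1

Write $\langle\cdot\rangle=\langle\cdot\rangle_y$, and define
$$\psi_i=-\langle\ell_i'\rangle,\qquad S=n^{-1/2}\psi^\top\tilde A,\qquad J=-\frac{\pi(1-\pi)}n\sum_i\langle\ell_i''\rangle.$$
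Neither $\psi$ nor $J$ depends on $A$. By (3) and (7), $S=O_p(1)$ and $c\le J\le C$.

**Step 1: the posterior is asymptotically normal.** Let
$$S_\eta=-n^{-1/2}\sum_i\tilde A_i\ell_i'(y_i),\qquad J_\eta=-n^{-1}\sum_i\tilde A_i^2\ell_i''(y_i).$$
Taylor's theorem gives
$$\exp G(t/\sqrt n)=\big\langle\exp\{tS_\eta-t^2J_\eta/2+O(|t|^3/\sqrt n)\}\big\rangle.$$
By (3) and Lemma 2(i), $E\langle(S_\eta-S)^2\rangle\to0$.

With $\pi_k=n_{[k]1}/n_{[k]}$, we have $\tilde A_i^2=\pi_k(1-\pi_k)+(1-2\pi_k)\tilde A_i$ for $i\in[k]$. Hence (3) and Lemma 2(iii) give $E\langle|J_\eta-J|\rangle\to0$.

On the event $|y|^2\le Cn$, (3) and (7) bound both $E_A\langle e^{2tS_\eta}\rangle$ and $E_Ae^{2tS}$ by $e^{Ct^2}$. By uniform integrability, the difference between $\exp G(t/\sqrt n)$ and $\exp(tS-t^2J/2)$ tends to zero in mean on that event, boundedly for $|t|\le T$. Integrate over $|t|\le T$, use Lemma 3 outside, and let $T$ grow. This gives
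$$\int(1+t^2)\big|e^{G(t/\sqrt n)}-e^{tS-t^2J/2}\big|\,dt\xrightarrow{P}0.$$
The total variation statement follows, together with
$$\sqrt n(\hat\tau-\tau)=S/J+o_p(1),\qquad n\hat V=1/J+o_p(1).\tag{8}$$

**Step 2: location and scale identities.** In Steps 2 and 3 we compute with the unrestricted prior, as Lemma 1 permits. The bound $L\le(C/D)^n$ holds in a neighborhood of $y$ and justifies differentiation under the integral.

The blinded marginal likelihood $m$ satisfies $m(ay+U\gamma)=a^{-(n-q)}m(y)$ for $a>0$, and $\psi=-\nabla\log m(y)$. Differentiating in $\gamma$ and $a$ gives
$$U^\top\psi=0,\qquad \psi^\top y=n-q.$$
Let $P^\perp$ project onto the orthogonal complement of the columns of $U$. Cauchy–Schwarz yields
$$|\psi|^2\ge(n-q)^2/|P^\perp y|^2.\tag{9}$$

**Step 3: the heat equation.** Replace $\lambda$ by $\zeta=\sigma\lambda$. The prior becomes $\sigma^{-2}\,d\sigma\,d\zeta$ on $0<\zeta<\sigma$. For fixed $\zeta$, each working density is the convolution of a fixed law with $N(0,\sigma^2)$. Therefore
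$$\partial_\sigma L=\sigma L\,\Gamma,\qquad \Gamma=\sum_i(\ell_i'^2+\ell_i'').$$
For a smooth $\chi:[0,1]\to[0,1]$, integration by parts in $\sigma$ gives
$$\langle\chi(\lambda)\Gamma\rangle=\big\langle\{3\chi(\lambda)+\lambda\chi'(\lambda)\}\sigma^{-2}\big\rangle-\chi(1)\,\mathcal B,$$
where $\mathcal B\ge0$ is the boundary term at $\sigma=\zeta$. The first term on the right is $O_p(1)$.

Taking $\chi=1$ and using $|\psi|^2\le\sum_i\langle\ell_i'^2\rangle$, we find
$$J_0:=\pi(1-\pi)|\psi|^2/n\le J+o_p(1).$$

**Step 4: coverage.** By Step 2, $\psi$ sums to zero in each stratum, so $\operatorname{var}_A(S)=J_0+o_p(1)$. By (9), $J_0\ge c$ with probability tending to one. Moreover, (6) and Assumptions 4, 5(ii) and 5(iv) give $\max_i|\psi_i|=o_p(\sqrt n)$.

Hájek's (1960) central limit theorem says that a simple random sample total is asymptotically normal if the sampling fraction stays away from 0 and 1 and no centered term is a nonnegligible part of the sum of squares. Apply it in each of the $K$ independent strata, discarding along subsequences any stratum whose variance is negligible. Given $(y,O)$, the law of $S/J_0^{1/2}$ then converges to $N(0,1)$, in probability. By (8),
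$$\frac{\hat\tau-\tau}{\hat V^{1/2}}=\Big(\frac{J_0}J\Big)^{1/2}\frac S{J_0^{1/2}}+o_p(1).$$
Since $J_0/J\le1+o_p(1)$, part (i) follows.

**Step 5: efficiency.** The OLS formula is
$$\hat V_U=\frac{|P^\perp y|^2-(\tilde A^\top P^\perp y)^2/|P^\perp\tilde A|^2}{(n-q-1)\,|P^\perp\tilde A|^2}.$$
By (3), $|P^\perp\tilde A|^2=n\pi(1-\pi)+o_p(n)$, and the subtracted term is $O_p(1)$. The proof of Lemma 1 gives $|P^\perp y|^2\ge cn$. Thus (8), Step 3 and (9) imply
$$n\hat V\le\frac{1+o_p(1)}{J_0}\le\{1+o_p(1)\}\frac{|P^\perp y|^2}{n\pi(1-\pi)}=\{1+o_p(1)\}\,n\hat V_U.$$
This is part (ii).

**Step 6: exactness.** Let $L_\eta(t)$ be the likelihood ratio of $\Delta=t/\sqrt n$ to $\Delta=0$ at $\eta$. By (7), $L_\eta(t)L_\eta(-t)\ge e^{-Ct^2}$, so $\int L_\eta(t)\,dt\ge c$. By Step 1, $\langle\int L_\eta(t)\,dt\rangle=O_p(1)$.

An event for $\eta$ with vanishing posterior probability therefore also has vanishing blinded posterior probability. This applies to $\{\lambda>1-\varepsilon\}$.

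In Step 3, take $\chi=1$ on $[0,1-\varepsilon]$ and $\chi(1)=0$. Since $|\Gamma|\le Cn$ on the restricted set, we obtain $\langle\Gamma\rangle=o_p(n)$. Lemma 2(i) gives $\sum_i\langle\ell_i'^2\rangle=|\psi|^2+o_p(n)$. Hence $J_0=J+o_p(1)$, and Step 4 proves part (iii). ∎

### A.3 Proofs of Propositions 1 and 2

*Proposition 1(a).* Given $O_i$, the working law of $g_i$ is $N(m_i,t_i)$, with $t_i\le\beta^\top\Sigma\beta\le C$. Therefore
$$h_i'(u)=\frac{\lambda m_i-u}{1+\lambda^2t_i},\qquad h_i''(u)=-\frac1{1+\lambda^2t_i},$$
which gives (i). On the stated set, $m_i$ and $t_i$ are bounded and Lipschitz in the $O(p^2)$ parameters, with constants polynomial in $n$. A net of logarithmic size $O(p^2\log n)=o(n^{1-\nu})$ gives (iii).

*Proposition 1(b).* The quantities $h_i'(u)+u$ and $h_i''(u)+1$ are the mean and variance of $\lambda g_i$ under the law proportional to $\exp(u\lambda g_i-\lambda^2g_i^2/2)\,dP_\omega$. The variance is at most $(1-c)^2$, which gives (i).

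Changing $\lambda$, $g_\omega$ and the log density of $P_\omega$ by $O(n^{-2\nu})$ changes this law by $O\{n^{-2\nu}(1+|u|)\}$ in total variation. Since $g_i$ is bounded, its mean and variance change by the same order. Adding a grid for $\lambda$ gives (iii). ∎

*Proposition 2.* Given $(B_i,M_i)=(k,m)$, the working law of $(X_{i,\mathrm{obs}},y_i)$ is normal, with a covariance that depends on $m$ but not on $k$. By Lemma 1, we may restrict the parameters to a fixed compact set. On that set, the average joint log likelihood converges uniformly to a sum of normal criteria, one for each pattern with positive probability.

Under MCAR, each criterion is maximized exactly when the working stratum means and pooled covariance equal the true ones. By hypothesis, one point in the support of the prior achieves this for all patterns. The blinded posterior therefore concentrates on parameters with this property.

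For those parameters, $-\ell_i''=1/v_{M_i}$. Hence $J\xrightarrow{P}\pi(1-\pi)E(1/v_M)$, and (8) completes the proof. ∎

### A.4 Proof of Theorem 2

Here $\eta=(\mu,\Psi)$, and $\eta^*$ is the maximizer of $Q$. Put $Z_i^\circ=Z_i-\tau\tilde A_ie$ and $\delta^\circ=\delta-\tau e$. The treatment coefficient in the working regression of $Y$ on $X$ is $\theta=\tau+w(\eta)^\top\delta^\circ$.

In both versions, the induced prior for that regression is flat in its coefficients and is a power of its error variance. The completed-data posterior of $\theta$ therefore has mean $\hat\tau_c$ and variance $c_n\hat V_c$, for a deterministic $c_n\to1$. It suffices to study the observed-data posterior mean and variance.

**Step 1: concentration.** Given assignments and strata, the units are independent, with laws determined by $(A_i,B_i)$. The log likelihood depends on finitely many first and second sample moments. After division by $n$ and up to a constant, it converges locally uniformly to
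$$Q(\eta)+\pi(1-\pi)\Big[\delta^{\circ\top}E\{\Omega_Me\,(Y(1)-Y(0)-\tau)\}-\tfrac12\delta^{\circ\top}E(\Omega_M)\delta^\circ\Big].\tag{10}$$
Under (a) or (b), the linear term vanishes for every $\eta$. Complete cases make $E(\Omega_M)$ positive definite. Thus $(\eta^*,0)$ is the unique maximizer.

Let $l_-$ and $l_+$ be the extreme eigenvalues of $\Psi$. Among complete cases, the sample second moment matrix of $Z_i^\circ$, $\tilde A_i$ and the stratum indicators has a positive definite limit. Hence, with probability tending to one, minus the average log likelihood is everywhere at least
$$c\Big(\log^+l_++\frac1{l_-}+\frac{|\mu|^2+|\delta^\circ|^2}{l_+}\Big)-C\log^+\frac1{l_-}-C\ \ge\ c'\log D-C',$$
where now $D=1+l_++1/l_-+|\mu|+|\delta^\circ|$.

The prior density and $\theta$ are polynomially bounded in $D$. So the complement of any neighborhood of $(\eta^*,0)$ contributes exponentially little to the posterior mass and to the first two moments of $\theta$.

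**Step 2: posterior moments.** Let $N_k=n_{[k]1}n_{[k]0}/n_{[k]}$, so that $N_k=n\pi(1-\pi)p_{[k]}+O_p(\sqrt n)$. Consider the sums
$$\sum_i\tilde A_i1\{M_i=m,B_i=k\}\qquad\text{and}\qquad\sum_i\tilde A_iZ_i^\circ1\{M_i=m\}.$$
Given assignments and strata, both have variance $O(n)$. The first has mean zero. The second has mean
$$e\sum_kN_kE[\{Y(1)-Y(0)-\tau\}1\{M=m\}\mid B=k],$$
which is $O_p(\sqrt n)$ under (a) or (b). Both sums are therefore $O_p(\sqrt n)$.

Given $\eta$, the log likelihood is quadratic in $\delta^\circ$. Its precision matrix is $\sum_i\tilde A_i^2\Omega_{M_i}$. Its linear coefficient is $\sum_i\tilde A_i\Omega_{M_i}(Z_i^\circ-\mu_{B_i})$, a combination of the preceding sums with coefficients continuous in $\eta$. By Step 1, we may evaluate both at $\eta^*$.

At $\eta^*$, put $\psi_i=\Omega_{M_i}(Z_i^\circ-\mu_{B_i})$ and $S=n^{-1/2}\sum_i\tilde A_i\psi_i$. Then $n\hat V$ has the stated limits, and $\sqrt n(\hat\tau-\tau)$ equals, up to $o_p(1)$,
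$$\frac{e^\top S}{\pi(1-\pi)\,e^\top He}\quad\text{(restricted)},\qquad\frac{w^\top H^{-1}S}{\pi(1-\pi)}\quad\text{(default)}.$$

**Step 3: the information identity.** Let $\psi=\Omega_M(Z^\circ-\mu_B)$ at $\eta^*$. Setting the derivatives of $Q$ in $\mu_k$ and $\Psi$ to zero gives
$$E(\psi\mid B)=0,\qquad E(\psi\psi^\top)=H.\tag{11}$$
These identities hold for every data distribution and missingness mechanism.

Under (a), $S$ has conditional mean zero given assignments and strata. The Lindeberg central limit theorem and (11) give $S\xrightarrow{d}N(0,\pi(1-\pi)H)$.

Under (b), put
$$\kappa_k=E[\Omega_Me\{Y(1)-Y(0)-\tau\}\mid B=k].$$
Then $E\kappa_B=0$, and (11) gives $E(\psi\mid A^\circ,B)=(A^\circ-\tfrac12)\kappa_B$.

Given assignments and strata, the centered part of $S$ has limiting law $N(0,\tfrac14E\operatorname{cov}(\psi\mid A^\circ,B))$. The conditional mean of $S$ is $n^{-1/2}\sum_kN_k\kappa_k$. Since $N_k=n_{[k]}/4+O_p(1)$, this mean has limiting law $N(0,E(\kappa_B\kappa_B^\top)/16)$.

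The first limit holds conditionally, so the two limits are independent. Their covariances sum to $E(\psi\psi^\top)/4=H/4$. This proves part (i) in both cases.

**Step 4: variance comparisons.** Since $w^\top e=1$, Cauchy–Schwarz gives $(w^\top H^{-1}w)(e^\top He)\ge1$. Hence $\sigma^2_{\mathrm{res}}\le\sigma^2_{\mathrm{def}}$.

Let $e_j$ be the coordinate vector of an entry of $Z$ that is always observed. Then $\Omega_M\Psi e_j=e_j$, so $(Z^\circ-\mu_B)_j=\psi^\top\Psi e_j$. By (11),
$$E\{(e^\top\psi)Z_j^\circ\}=e^\top H\Psi e_j=e^\top e_j.$$
Thus $e^\top\psi$ has inner product one with the residual of $Y^\circ$ on the strata and $U_{\mathrm{ccov}}$. Cauchy–Schwarz and (11) give $(e^\top He)\,v(U_{\mathrm{ccov}})\ge1$, which completes part (ii).

Under MCAR, each pattern's term in $Q$ is maximized at the true stratum means and pooled covariance of $Z^\circ$. The complete-case term has no other maximizer. At these values $e^\top\Omega_me=1/v_m$, so $\sigma^2_{\mathrm{res}}=\sigma^2_{\mathrm{har}}$. Part (iii) now follows from (1). ∎
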